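# ON THE NUMBER OF CONTINUOUS POLICIES NEEDED TO SPAN THE OPTIMAL POLICY SET OF A LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the right-hand side of a linear program vary over a closed set on which the program is solvable. We ask how many continuous optimal policy functions are needed if every optimal vertex is always to be among their values. This number is determined within a factor of two by the way vertices split. If the optimal sets are polytopes with at most $V\geqq3$ vertices, then $3\cdot2^{V-3}$ functions suffice, whatever the size of the program, and this bound is attained. The core of every balanced $n$-person game is the convex hull of the values of fewer than $2\cdot n!$ fixed continuous functions of the game. It can be spanned by $n!$ such functions if $n\leqq4$, but not if $n\geqq6$.

## 1. Introduction.

Fix an $m\times l$ matrix $A$ and a vector $c\in R^l$, and let $b\in R^m$ vary in the program

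$$P:\ \text{Minimize } c\cdot x\quad\text{subject to}\quad Ax\geqq b,\quad x\geqq0 .$$

Write $B$ for the set of $b$ at which $P$ is solvable, $\Pi(b)$ for the optimal value and $\zeta(b)$ for the set of optimal solutions. A *policy* will mean a continuous function $f:B\to R^l$ with $f(b)\in\zeta(b)$ for all $b$. Böhm [3] proved that $\zeta$ is lower hemicontinuous, and he obtained a policy by minimizing the coordinates one after another. He also observed that his result applies to the core of a game with side payments.

A policy follows one point of $\zeta(b)$. This note asks how many policies it takes to follow the whole set. Throughout, $T$ is a nonempty closed subset of $B$. The policies $f_1,\dots,f_N$ *span* $\zeta$ on $T$ if, for each $b\in T$, every vertex of $\zeta(b)$ is one of the points $f_i(b)$. For bounded $\zeta(b)$ this means that

$$\zeta(b)=\operatorname{conv}\{f_1(b),\dots,f_N(b)\}.$$

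In general one adds the recession cone, which does not depend on $b$. Let $N(T)$ be the least such $N$.

The obvious guess for $N(T)$, the largest number of vertices, is wrong. A vertex which splits under a perturbation of $b$ must be occupied by several policies beforehand, and different vertices may split under different perturbations. Counting these requirements gives a number $W(T)$, defined in §2. The results are as follows.

1. For every program, $W(T)\leqq N(T)\leqq 2W(T)-1$.
2. If each $\zeta(b)$, $b\in T$, is a polytope with at most $V\geqq3$ vertices, then $N(T)\leqq3\cdot2^{V-3}$. This is best possible for every such $V$.
3. For the core of the balanced $n$-person games the number is at least $n!$ and less than $2\cdot n!$. It equals $n!$ for $n\leqq4$ and is at least $\frac{25}{24}n!$ for $n\geqq6$.

Continuous basic optimal solutions go back to Walkup and Wets [11]. Taking one for each basis shows that $N(T)$ is finite, with a bound that grows with $m$ and $l$. The vertices of a parametric polyhedron have been represented region by region in [5], and locally around almost every parameter in [6]. For convex games the $n!$ marginal vectors span the core (Shapley [9]). Lexicographic allocations and their relation to the vertices of the core are studied in [8]. The closest earlier result is that of Derks and Kuipers [4], who showed that each individual core has at most $n!$ vertices. Their volume argument is used below. We know of no earlier study of the least number of continuous functions needed to carry all the vertices.

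## 2. Preliminaries.

Write $\zeta(b)=\{x\mid Gx\geqq g(b)\}$, where

$$G=\begin{pmatrix}A\\ I\\ -c\end{pmatrix},\qquad g(b)=\begin{pmatrix}b\\0\\-\Pi(b)\end{pmatrix}.$$

Let $E(b)$ be the set of vertices of $\zeta(b)$. For $x\in E(b)$ let $C(b,x)$ be the cone generated by the rows of $G$ which are tight at $x$. This is the normal cone at $x$: it consists of the $u$ for which $x$ minimizes $u\cdot y$ over $y\in\zeta(b)$. For fixed $b$ these cones are full-dimensional and have disjoint interiors. Their union is the cone $C_0$ generated by all rows of $G$.

Two known results will be needed. The first combines [3, Theorems 1 and 2] with Michael's selection theorem [7].

PROPOSITION 1. *The function $\Pi$ is continuous. Every continuous selection of $\zeta$ defined on a closed subset of $B$ extends to a policy.*

For finite sets $X,Y$ with $|X|\geqq|Y|\geqq1$, let $\mathcal M(X,Y)$ be the space of nonnegative $X\times Y$ matrices which have at most one nonzero entry in each row and largest entry $1$ in each column. Products and block diagonal sums of such matrices are again of this kind. Dividing each column by its sum identifies $\mathcal M(X,Y)$ with the complex $\operatorname{Hom}(K_{|Y|},K_{|X|})$. By Babson and Kozlov [1, Proposition 4.5], this complex is homotopy equivalent to a wedge of spheres of dimension $|X|-|Y|$. Extending cell by cell gives the following.

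PROPOSITION 2. *Let $K$ be a finite polyhedral complex of dimension at most $|X|-|Y|$. Every continuous map from a subcomplex of $K$ into $\mathcal M(X,Y)$ extends continuously to $K$.*

LEMMA 1. *Let $b\in B$ and $\varepsilon>0$. If $b'\in B$ is sufficiently near $b$, then each $x'\in E(b')$ lies within $\varepsilon$ of some $x\in E(b)$ at which all rows tight at $x'$ are tight.*

*Proof.* Otherwise there are counterexamples $x^k\in E(b^k)$ with $b^k\to b$, all with the same tight rows. These rows have rank $l$ and $g$ is continuous, so $x^k$ converges to a point $x\in\zeta(b)$ at which they are tight. Then $x\in E(b)$, a contradiction. Q.E.D.

In this situation $C(b',x')\subset C(b,x)$. The inclusion determines $x$, and $x'$ is called a *successor* of $x$. Since the cones at $b'$ cover $C_0$, the cones of the successors of $x$ cover $C(b,x)$.

DEFINITION 1. A *weighting* on $T$ assigns a positive integer $w(b,x)$ to each $b\in T$ and $x\in E(b)$, subject to the following condition. For all $b'\in T$ sufficiently near $b$, the weights of the successors of $x$ add up to at most $w(b,x)$.

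DEFINITION 2. The *size* of a weighting is $\sup_{b\in T}\sum_{x\in E(b)}w(b,x)$. The least size of a weighting is denoted by $W(T)$.

The number of bases among the rows tight at $x$ is a weighting, so $W(T)$ is finite. The remaining definitions keep track of repeated splitting.

DEFINITION 3. A *cell* is a pair consisting of a full-dimensional cone generated by rows of $G$ and a positive integer, its weight. A *pattern* is a nonempty set of cells whose cones have disjoint interiors. For a pattern $q$ and a cell $a$, let $q|a$ be the set of cells of $q$ whose cones lie in the cone of $a$. Write $q\leqq p$ if

- every cone of $q$ lies in a cone of $p$, and
- for each $a\in p$, the cones of $q|a$ cover the cone of $a$ and their weights add up to at most the weight of $a$.

Let $\delta(p)$ be the sum of $2k-1$ over the weights $k$ of the cells of $p$. If $q\leqq p$ and $a\in p$, then $\delta(q|a)\leqq\delta(\{a\})$, with equality only if $q|a=\{a\}$. Hence $\leqq$ is a partial order, and

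$$q<p\quad\text{implies}\quad\delta(q)\leqq\delta(p)-1.\tag{1}$$

For $a\in p$, the map $q\mapsto q|a$ preserves the order among the patterns $q\leqq p$.

DEFINITION 4. Let a weighting of size at most $L$ be given, where $L$ is an integer. The *types* are the patterns

$$p(b)=\{(C(b,x),w(b,x))\mid x\in E(b)\},\qquad b\in T,$$

together with $p_0=\{a_0\}$, where $a_0=(C_0,L)$. An *$a$-chain* is a set $\{q|a: q\in\Gamma\}$, where $\Gamma$ is a chain of types whose greatest member contains the cell $a$.

There are finitely many types, $p_0$ is the greatest, and $p(b')\leqq p(b)$ for all $b'\in T$ near $b$. An $a$-chain has greatest member $\{a\}$, and it remains an $a$-chain when any other member is deleted.

## 3. Main results.

THEOREM 1. *For every program $P$ and every nonempty closed $T\subset B$,*

$$W(T)\leqq N(T)\leqq2W(T)-1 .$$

The weights say how many policies each vertex needs. The difficulty is to decide which policies go to which successors, consistently for all the orders in which splittings can occur. The next lemma does this with the help of a few spare policies. Its use of cubes indexed by chains is borrowed from Boardman and Vogt [2].

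LEMMA 2. *Let a weighting of size at most $L$ be given. Assign a positive integer $\nu(a)$ to each cell, and put $\nu(s)=\sum_{a\in s}\nu(a)$ for a pattern $s$. Suppose that every $a$-chain $\{a\}=s_0>s_1>\dots>s_j$ satisfies*

$$\nu(a)-\nu(s_j)\geqq j-1.\tag{2}$$

*Then $N(T)\leqq\nu(a_0)$.*

*Proof.* For a pattern $s$ let $[s]=\{(a,i)\mid a\in s,\ 1\leqq i\leqq\nu(a)\}$. The index $(a,i)$ is said to belong to $a$.

A *history* from $a$ to $s$ is a function $t$ from patterns to $[0,1]$ whose support is an $a$-chain with least member $s$, and for which $t(\{a\})=t(s)=1$. A history can be cut at any $r$ with $t(r)=1$. Let $t^r$ agree with $t$ on the patterns $q\geqq r$ and vanish elsewhere. For $a'\in r$ let

$$t_{r,a'}(q')=\max\{t(q): q\leqq r,\ q|a'=q'\},$$

where an empty maximum is $0$. Then $t^r$ is a history from $a$ to $r$, and $t_{r,a'}$ is a history from $a'$ to $s|a'$. Both depend continuously on $t$.

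*Step 1.* We assign to each history $t$ from $a$ to $s$ a matrix $M(t)\in\mathcal M([\{a\}],[s])$. For fixed $a$ and $s$ it is to be continuous in $t$, and it is to satisfy

$$M(t)=M(t^r)\cdot\operatorname{diag}\big(M(t_{r,a'}):a'\in r\big)\qquad\text{whenever }t(r)=1.\tag{3}$$

If $s=\{a\}$, let $M(t)$ be the identity. With this choice (3) always holds for $r=\{a\}$ and for $r=s$. Proceed by induction on $\delta(\{a\})-\delta(s)$.

The histories from $a$ to $s$ form a finite cubical complex $K$. Indeed, an $a$-chain with $j$ steps ending at $s$ contributes a cube whose coordinates are the values of $t$ at its $j-1$ intermediate members. By (2), $\dim K\leqq\nu(a)-\nu(s)$.

Let $K'$ be the subcomplex on which $t(r)=1$ for some $r$ with $\{a\}>r>s$. For such $r$ the right side of (3) is already defined. This follows from (1), since both $\delta(\{a\})-\delta(r)$ and

$$\delta(\{a'\})-\delta(s|a')\leqq\delta(r)-\delta(s)$$

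are smaller than $\delta(\{a\})-\delta(s)$.

The value so obtained does not depend on $r$. Suppose that $r>r'$ are intermediate and $t(r)=t(r')=1$. For $a'\in r$ and $a''\in r'|a'$ one has

$$(t_{r,a'})^{r'|a'}=(t^{r'})_{r,a'},\qquad (t_{r,a'})_{r'|a',\,a''}=t_{r',a''}.$$

To see this, let $q\leqq r$ be in the support of $t$. If $q|a'>r'|a'$ then $q>r'$, and if $q|a'<r'|a'$ then $q<r'$. The remaining $q$ contribute only at patterns where both sides equal $1$. Now apply (3) to $t_{r,a'}$ at $r'|a'$, and to $t^{r'}$ at $r$. Both candidate values become

$$M(t^r)\cdot\operatorname{diag}\big(M((t^{r'})_{r,a'}):a'\in r\big)\cdot\operatorname{diag}\big(M(t_{r',a''}):a''\in r'\big).$$

Thus (3) defines $M$ on $K'$, continuously on each of the finitely many closed sets $\{t(r)=1\}$. Proposition 2 extends $M$ to $K$, which completes the induction.

*Step 2.* Next we attach a history to each $b\in T$. For a type $p\ne p_0$ let

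$$T_p=\{b\in T\mid p(b)=p\},\qquad O_p=\{b\in T\mid p(b)\leqq p\}.$$

The set $O_p$ is open in $T$. Let $d_p(b)$ be the distance from $b$ to $T_p$. Let $e_p(b)$ be the minimum of $1$ and of the $d_q(b)$ for types $q$ incomparable with $p$.

If $b\in O_p$ and $d_p(b)=0$, then $p\leqq p(b)\leqq p$, so $b\in T_p$. In that case $e_p(b)>0$, because $O_p$ meets no $T_q$ with $q$ incomparable with $p$. Hence $d_p+e_p>0$ on $O_p$.

Choose a continuous $h:[0,1]\to[0,1]$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,1]$. Put $t_b(p_0)=1$ and

$$t_b(p)=h\!\left(\frac{d_p(b)}{d_p(b)+e_p(b)}\right)\qquad\text{for types }p\neq p_0\text{ with }b\in O_p,$$

and let $t_b$ vanish otherwise. If $t_b$ were positive at incomparable $p$ and $q$, then $d_p<e_p\leqq d_q<e_q\leqq d_p$ at $b$. So the support of $t_b$ is a chain, and $t_b$ is a history from $a_0$ to $p(b)$.

Fix $b$ and let $r=p(b)$. For $p\geqq r$ the value $t_{b'}(p)$ is continuous in $b'$ near $b$, and $h=1$ near $0$. Therefore

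$$t_{b'}(r)=1\ \text{ for }b'\text{ near }b,\qquad (t_{b'})^r\to t_b\ \text{ as }b'\to b.\tag{4}$$

*Step 3.* For $1\leqq i\leqq\nu(a_0)$ let $D_i$ be the set of $b\in T$ for which row $i$ of $M(t_b)$ contains a $1$. The column of this entry belongs to the cell of one vertex of $\zeta(b)$. Call that vertex $f_i(b)$. Since each column contains a $1$, every vertex is some $f_i(b)$.

Let $b^k\in D_i$ converge to $b$, and let $r=p(b)$. For large $k$, $f_i(b^k)$ is a successor of some $y^k\in E(b)$. An entry of the product (3) equals $1$ only if it is the product of two entries equal to $1$. Hence row $i$ of $M((t_{b^k})^r)$ has a $1$ in a column belonging to the cell of $y^k$.

By (4) these matrices converge to $M(t_b)$. So $b\in D_i$, and any vertex which occurs infinitely often among the $y^k$ equals $f_i(b)$. Lemma 1 now gives $f_i(b^k)\to f_i(b)$. Thus $D_i$ is closed and $f_i$ is continuous on it. By Proposition 1, each $f_i$ extends to a policy. Q.E.D.

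*Proof of Theorem 1.* Let $f_1,\dots,f_N$ span $\zeta$ on $T$, and let $w(b,x)$ be the number of $i$ with $f_i(b)=x$. If $f_i(b)\ne x$, then $f_i(b')$ is not a successor of $x$ for $b'$ near $b$. So $w$ is a weighting of size at most $N$.

Conversely, take a weighting of size $L=W(T)$, and put $\nu(a)=2k-1$ for a cell $a$ of weight $k$. Then $\nu=\delta$ on patterns, so (1) implies (2). Lemma 2 gives $N(T)\leqq2L-1$. Q.E.D.

COROLLARY. *Let $A$ and $c$ be integral, and let $Z$ be the convex hull of $0$ and the rows of $G$. Then $N(T)<2\cdot l!\operatorname{vol}Z$.*

*Proof.* Let $Z(b,x)$ be the convex hull of $0$ and the rows tight at $x$. It is a full-dimensional polytope with integral vertices, so $w(b,x)=l!\operatorname{vol}Z(b,x)$ is a positive integer. For fixed $b$ these polytopes have disjoint interiors, since $Z(b,x)\subset C(b,x)$. The polytopes of the successors of $x$ lie in $Z(b,x)$ by Lemma 1. Hence $w$ is a weighting of size at most $l!\operatorname{vol}Z$. Q.E.D.

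For arbitrary data there is a bound in terms of the number of vertices alone, and it is exact.

THEOREM 2. *Let $V\geqq3$. If $\zeta(b)$ is a polytope with at most $V$ vertices for every $b\in T$, then*

$$N(T)\leqq3\cdot2^{V-3}.$$

*For every $V\geqq3$, equality holds for some program and some convex polytope $T$ on which each $\zeta(b)$ is a polygon with at most $V$ vertices.*

*Proof.* When $\zeta(b)$ has $k$ vertices, give each of them the weight $\omega_k$, where

$$\omega_1=3\cdot2^{V-3},\qquad\omega_2=2^{V-3},\qquad\omega_k=2^{V-k}\quad(3\leqq k\leqq V).$$

Then $k\omega_k\leqq\omega_1$. Take $L=\omega_1$. Since $C_0=R^l$, the type $p_0$ is that of a one-point set. Put $\rho(1)=2$, $\rho(2)=3$ and $\rho(k)=k$ for $k\geqq3$.

Suppose that the normal cones of a polytope with $k'$ vertices subdivide those of a polytope with $k<k'$ vertices. Let one of the latter cones be divided into $\mu$ parts, and put $e=\rho(k')-\rho(k)$. We claim that

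$$e\geqq1\qquad\text{and}\qquad\omega_k-\mu\,\omega_{k'}\geqq e-1.\tag{5}$$

If $k\geqq3$, then $\mu\leqq k'-k+1=e+1$. If $k=2$, both cones are half-spaces. Only a segment has a half-space as the normal cone of a vertex, so both cones are divided. Thus $k'\geqq4$ and $\mu\leqq k'-2=e+1$. In these two cases $\omega_k=2^e\omega_{k'}$, and (5) follows from $2^e\geqq2e$.

If $k=1$ and $k'=2$, then (5) is immediate. If $k=1$ and $k'\geqq3$, then $\mu=e+2$ and $\omega_1=3\cdot2^{e-1}\omega_{k'}$, and (5) follows from $3\cdot2^{e-1}\geqq2e+1$.

By (5) the weights form a weighting. Each step down a chain of types increases the number of cells, and hence increases $\rho$. An $a$-chain with $j\geqq1$ steps therefore comes from a chain of types whose ends have $e\geqq j$. So (5) gives (2) with $\nu(a)$ equal to the weight of $a$, and Lemma 2 proves the bound.

For the example, let $Q$ be a triangle in the nonnegative quadrant, with normal cones $C_1,C_2,C_3$. Consider words $\sigma$ whose first letter is $1$, $2$ or $3$ and whose other letters are $1$ or $2$. Let $\Sigma$ be the set of such words of lengths $1,\dots,V-3$. Recursively, for $\sigma\in\Sigma$, let a vector $u_\sigma$ bisect $C_\sigma$ into two cones $C_{\sigma1}$ and $C_{\sigma2}$.

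By cutting off corners successively, choose a polygon $Q_\sigma\subset Q$ whose inner edge normals are those of $Q$ and the $u_\tau$ for all initial segments $\tau$ of $\sigma$, including $\sigma$. Let $U$ be the set of all these normals, for $Q$ and for all $Q_\sigma$. Write $\tau\perp\sigma$ if neither word is an initial segment of the other.

For $\beta\in[0,1]^\Sigma$, minimize $\sum_\sigma(y_\sigma+y'_\sigma)$ over nonnegative $y,y'\in R^\Sigma$ and nonnegative $z\in R^2$, subject to

$$y_\sigma\geqq\beta_\sigma,\qquad y_\sigma\geqq\beta_\tau,\quad y'_\sigma\geqq\beta_\tau\quad(\tau\perp\sigma),$$

$$u\cdot z-\sum_\sigma(y_\sigma-y'_\sigma)\min_{q\in Q_\sigma}u\cdot q\ \geqq\ \min_{q\in Q}u\cdot q\qquad(u\in U).$$

The right-hand sides form a convex polytope $T$.

Give $y$ and $y'$ the least values permitted by the first line, and put $\gamma=y-y'\geqq0$. The second line then says that $z$ lies in the polygon $Q+\sum_\sigma\gamma_\sigma Q_\sigma$. So these values of $y,y'$ are the only optimal ones, and the optimal set is a copy of that polygon. If $\gamma_\sigma>0$, then $\beta_\sigma>\beta_\tau$ for all $\tau\perp\sigma$. Hence the words with $\gamma_\sigma>0$ are initial segments of a single word, and the polygon has at most $3+(V-3)$ edges.

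Let $\sigma$ be a word of length $j\leqq V-2$. Call $\beta$ *adapted* to $\sigma$ if it is positive exactly on the proper initial segments of $\sigma$. Then $\gamma=\beta$, and the polygon has a vertex with normal cone $C_\sigma$. Every weighting gives this vertex weight at least $2^{V-2-j}$. This is clear for $j=V-2$. For smaller $j$ it follows by downward induction: raising $\beta_\sigma$ slightly makes $\beta$ adapted to both $\sigma1$ and $\sigma2$, and the two corresponding vertices are successors of the given one. Taking $\beta=0$ and $j=1$ gives $W(T)\geqq3\cdot2^{V-3}$, and Theorem 1 completes the proof. Q.E.D.

We turn to games. A game $v$ on a set $J$ of $n$ players assigns a worth $v(S)$ to each $S\subset J$, with $v(\emptyset)=0$. Write $1_S$ for the indicator vector of $S$, and $x(S)=1_S\cdot x$. The *core* consists of the $x\in R^n$ with $x(J)=v(J)$ and $x(S)\geqq v(S)$ for all $S$. The game is *balanced* if its core is nonempty. Let $N_n$ be the least number of continuous functions on the set of balanced games whose values always have the core as their convex hull.

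THEOREM 3. *For every $n$,*

$$n!\leqq N_n\leqq2\cdot n!-1 .$$

*Moreover, $N_n=n!$ for $n\leqq4$, and $N_n\geqq\frac{25}{24}\,n!$ for $n\geqq6$.*

The last assertion rests on a property of the cube $[0,1]^4$, with coordinates $y_1,\dots,y_4$. Each of the following families of hyperplanes will be called a *system*.

(a) The hyperplanes $y_i=y_j$.

(b) The hyperplanes on which a sum $z_i+z_{i+1}+\dots+z_j$ has an integer value and which meet the interior of the cube. Here $(z_1,\dots,z_4)$ arises from $y$ by permuting the coordinates and replacing some $y_i$ by $1-y_i$. There is one system for each such choice.

Every system cuts the cube into $24$ simplices of volume $1/24$ whose vertices are corners of the cube. For (a) this is the usual triangulation by the order of the coordinates. For (b) it is Stanley's triangulation [10], by the order of the fractional parts of the partial sums of $z$.

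LEMMA 3. *It is impossible to match $24$ labels bijectively with the simplices of every system so that, for each hyperplane $H$, each label lies on the same side of $H$ in all systems containing $H$.*

*Proof.* Suppose that such matchings exist. Some label lies in the simplex $y_1+y_2+y_3+y_4\leqq1$. System (a) orders its coordinates, and by symmetry we may assume that $y_1$ is the smallest. Put

$$z_1=1-y_1,\qquad z_j=y_j\quad(j=2,3,4),\qquad z_5=2-z_1-z_2-z_3-z_4 .$$

This label lies on the side $z_1+z_j>1$ for each $j=2,3,4,5$. For $j\leqq4$ the inequality says $y_1<y_j$, and for $j=5$ it says $y_2+y_3+y_4<1$.

From now on use only the systems (b) given by the orderings of $z_1,\dots,z_4$. Each contains the hyperplanes $z_5=0$ and $z_5=1$, which bound

$$D=\{z\in[0,1]^5\mid z_1+\dots+z_5=2\}.$$

Each also contains the hyperplanes $z_i+z_j=1$ for the five edges $ij$ of the cycle formed by its ordering followed by $5$. Any two edges of the complete graph on $\{1,\dots,5\}$ lie on one such cycle. The chosen label lies in $D$, since $z_1+z_2>1$ and $z_1+z_5>1$ force $0<z_5<1$.

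To each label in $D$ attach the graph of those edges $ij$ for which it lies on the side $z_i+z_j>1$. A union of simplices of one system contains a number of labels equal to $24$ times its volume. The relevant volumes are

$$\operatorname{vol}D=\tfrac12-\tfrac1{24}=\tfrac{11}{24},\qquad\operatorname{vol}\{z\in D\mid z_1+z_5>1\}=\tfrac16-\tfrac1{24}=\tfrac3{24},$$

$$\operatorname{vol}\{z\in D\mid z_1+z_5>1,\ z_2+z_5>1\}=\int_0^1s(1-s)^2\,ds-\tfrac1{24}=\tfrac1{24}.$$

Permutations of the five coordinates preserve volume in $D$, and the inequalities of two disjoint edges are incompatible in $D$. So there are eleven graphs with these properties:

- no graph has two disjoint edges;
- each edge lies in exactly three graphs;
- each pair of adjacent edges lies in exactly one graph.

The graph of the chosen label is the star $\{12,13,14,15\}$. No other graph has two edges at $1$. For each $j=2,\dots,5$, two further graphs contain $1j$, and this accounts for eight distinct graphs. All edges of such a graph meet $j$, and each edge $jk$ with $k\ne1$ lies in exactly one of the two.

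Each edge within $\{2,3,4,5\}$ therefore lies in exactly two of the eight graphs, and so in exactly one of the last two graphs. Each of the last two takes one edge from each of the three pairs of disjoint edges within $\{2,3,4,5\}$. Hence one is a triangle and the other consists of the three edges at some vertex $j$. But two of these three edges already lie together in a graph containing $1j$. This contradicts the third property. Q.E.D.

*Proof of Theorem 3.* Subtracting an additive game translates the core, so for upper bounds it may be assumed that $v(\{i\})=0$ for all $i$. The core of a balanced game is then the optimal set of the program which minimizes $x(J)$ subject to $x(S)\geqq v(S)$ for all $S\neq\emptyset$ and $x\geqq0$. These games form a closed set $T$ of right-hand sides.

Following [4], give a vertex $x$ the weight

$$n!\operatorname{vol}\operatorname{conv}\{1_S\mid x(S)=v(S)\},$$

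where $S=\emptyset$ is included. As in the Corollary, this is a weighting. Its size is at most $n!$, because all the polytopes lie in the unit cube. The core of the game $|S|^2-|S|$ has $n!$ vertices, the rearrangements of $(0,2,\dots,2n-2)$. Hence $W(T)=n!$, and the first assertion follows from Theorem 1.

*The case $n\leqq4$.* Call $u$ generic if it lies on the boundary of none of the finitely many cones $C(v,x)$. By Lemma 1, the vertex whose cone contains a generic $u$ depends continuously on $v$. So it suffices to find $n!$ generic vectors such that every $C(v,x)$ contains one of them. These cones contain $\pm1_J$, and we work modulo $1_J$.

Let $n=4$. Inside $C(v,x)$ choose a cone which is minimal among those generated by three independent coalition vectors. It contains no other nonzero coalition vector, since such a vector could replace a generator and give a smaller cone. So no two of the three coalitions are disjoint or have union $J$, for otherwise the sum of their vectors would be another coalition vector.

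If the three had no common member, they would therefore be $\{i,j\},\{i,k\},\{j,k\}$. Half the sum of their vectors would then be $1_{\{i,j,k\}}$, which is impossible. The same argument applies to the complements. Hence some player $i$ is in all three coalitions and some player $j$ is in none.

The generators are thus three corners of the square $\{u\in[0,1]^4\mid u_i=1,\ u_j=0\}$. In each of these twelve squares take two generic interior points near the midpoints of two opposite sides. Every triangle of corners contains one of them, so $N_4\leqq24$.

For $n=3$ the same reasoning leaves only the six cones generated by $1_{\{i\}}$ and $1_{\{i,j\}}$. The cases $n\leqq2$ are immediate.

*The case $n\geqq6$.* Number the players $0,\dots,n-1$, and choose $d\in R^n$ with

$$d_0<d_1=d_2=d_3=d_4<d_5<\dots<d_{n-1}.$$

Let $v(S)$ be the sum of the $|S|$ smallest coordinates of $d$. The vector $d$ has $n!/24$ rearrangements. It suffices to show that, in any spanning family, each rearrangement is the value at $v$ of at least $25$ functions. By symmetry consider $d$ itself. Call the functions with $f(v)=d$ labels, and suppose that there are at most $24$.

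The point $d$ is in the core of $v$. The nonempty coalitions tight at $d$ are $\{0\}\cup R$ for $R\subset\{1,2,3,4\}$, and $\{0,\dots,k\}$ for $k\geqq5$. For a function $\psi$ on $[0,1]^4$, let $v_\psi$ arise from $v$ by adding $\psi(1_R)$ to the worth of each $\{0\}\cup R$. For an affine function $\alpha(y)=\alpha_0+\sum_{i=1}^4\alpha_iy_i$, put

$$x_\alpha=d+\Big(\alpha_0,\dots,\alpha_4,\ -\sum_{i=0}^4\alpha_i,\ 0,\dots,0\Big).$$

At $x_\alpha$ in the game $v_\psi$, the coalition $\{0\}\cup R$ has slack $\alpha(1_R)-\psi(1_R)$, and the coalitions $\{0,\dots,k\}$, $k\geqq5$, remain tight. Suppose that $\alpha$ and $\psi$ are small and that $\alpha\geqq\psi$, with equality at five affinely independent corners. Then $x_\alpha$ is a vertex of the core of $v_\psi$.

Fix an affine equation $\ell_H=0$ for each hyperplane $H$ occurring in a system. For a system $\mathcal H$ and $\varepsilon\in[0,\eta]^{\mathcal H}$, consider the concave function

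$$\psi=-\sum_{H\in\mathcal H}\varepsilon_H|\ell_H| .$$

On each simplex of $\mathcal H$ it agrees with an affine function $\alpha\geqq\psi$. Choose $\eta>0$ so small that, for all systems and all $\varepsilon$, the resulting points $x_\alpha$ are vertices of the core of $v_\psi$, and only labels can take these values at $v_\psi$. The second requirement can be met because the functions are continuous and finite in number.

If all $\varepsilon_H$ are positive, the $24$ affine functions are distinct. Otherwise $\psi$ would be affine on the convex hull of two simplices, although some $H$ separates them. So there are exactly $24$ labels, and they are matched bijectively with the simplices. By continuity the matching is constant on the connected set $(0,\eta]^{\mathcal H}$.

Now keep $\varepsilon_H=\eta$ for one hyperplane $H$ and let the other coordinates of $\varepsilon$ tend to $0$. At the limiting game a label has the value $x_{-\eta\ell_H}$ or $x_{\eta\ell_H}$, according as its simplex lies on the positive or the negative side of $H$. This game does not depend on the system. Hence each label lies on the same side of $H$ in every system containing $H$, contrary to Lemma 3. Q.E.D.

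*Remark 1.* Theorems 1 and 2 do not follow from the continuity of $\zeta$ alone. Assign to each line through the origin of $R^{k+1}$ its intersection with the unit ball. This is a continuous correspondence whose values have two vertices, and no vertex ever splits. If $f_1,\dots,f_N$ span it, the closed sets $\{u: |u|=1,\ f_i(Ru)=u\}$ cover the unit sphere and contain no antipodal pair. The Lusternik–Schnirelmann theorem then gives $N\geqq k+2$, which is unbounded in $k$.

*Remark 2.* By Theorem 3, the factor $2$ in Theorem 1 cannot be replaced by any number below $25/24$. The best factor is not determined here, nor is the exact value of $N_n$ for $n\geqq5$. In particular, we do not know whether $N_5=120$.
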